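\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Nonlinear TD(0) under Polynomial Mixing:\\ Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning is often run on slowly mixing data. For mixing exponent $\beta>1$, H\"older exponent $\gamma$, and step sizes of order $t^{-\eta}$, Sridhar and Johansen state that TD(0) has error at most $C_\delta t^{-\beta/2}+C_\delta' t^{-\eta\gamma}$ with probability $1-\delta$, with constants logarithmic in $1/\delta$. That theorem is false, so it cannot be proved at full strength. We show that it needs a stability hypothesis, that its rate fails even for stable problems with i.i.d.\ data, and that logarithmic constants are impossible. We then prove a corrected version: for a stable mean update, with probability at least $1-\delta$,
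\[
\|\theta_t-\theta^*\|\le C_\delta\bigl(t^{-\eta/2}+t^{-\eta\gamma}\bigr),
\]
where $C_\delta$ is polynomial in $1/\delta$. This covers all $\beta>1$, $\gamma\in(0,1]$ and $\eta\in(1/2,1]$, given a large enough step-size constant when $\eta=1$. The proof consists of a telescoping sum over dyadic lags and a Taylor expansion of a bounded test function. It needs no coupling, Poisson equation, or concentration inequality.
\end{abstract}

\section{Introduction}

TD(0)~\cite{sutton} estimates the value function of a policy from one trajectory, correcting its prediction after every transition. Its finite-sample theory is well developed for linear models and geometrically mixing chains. With polynomial mixing, the chain occasionally supplies unrepresentative data for a long time, and the analysis has to account for these periods.

Sridhar and Johansen~\cite{sj} study this setting for bounded, $\gamma$-H\"older updates. Their main result, Theorem~8.4, asserts that with probability at least $1-\delta$,
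\begin{equation}\label{eq:claim}
\|\theta_t-\theta^*\|\le C_\delta\,t^{-\beta/2}+C_\delta'\,\alpha_t^\gamma ,
\end{equation}
where $\alpha_t$ is the step size and the constants are logarithmic in $1/\delta$.

\textbf{We do not prove this statement, because it is false.} Theorem~\ref{thm:counter} gives one-parameter instances of TD(0) that meet its hypotheses and force three changes.
\begin{enumerate}
\item \emph{Stability must be assumed.} Otherwise the iterates may stay away from every fixed point. When $\eta=1$, the step-size constant must also be large enough.
\item \emph{The term $t^{-\beta/2}$ must be weakened to $t^{-\eta/2}$.} Independent data already cause fluctuations of this size.
\item \emph{The constants must grow polynomially in $1/\delta$.} One long excursion of the chain can cause an error of constant size.
\end{enumerate}
Theorem~\ref{thm:main} proves the statement with these changes, using the precise forms of the mixing and H\"older conditions given in Sections~\ref{sec:setup} and~\ref{sec:mixing}. For $\gamma\le1/2$ it recovers the dependence on $t$ in~\eqref{eq:claim}. For $\gamma\ge1/2$ its dependence on $t$ is optimal. Sections~\ref{sec:dep}--\ref{sec:nonlinear} contain the entire proof, which relies on no outside result.

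\paragraph{Notations.}
Norms are Euclidean. The step sizes are $\alpha_k=ak^{-\eta}$ with $a>0$ and $\eta\in(1/2,1]$. We write $\lambda$ for the discount factor and $\gamma$ for the H\"older exponent, and set
\[
\nu=\min(\gamma,1/2).
\]
The relation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means that $X\lesssim Y\lesssim X$. Constants may depend on the problem instance, but never on time indices, radii, or $\delta$. Statement numbers in~\cite{sj} refer to the version whose title appears in our bibliography.

\section{Related Work}

We know of no earlier correction of~\cite{sj}. We review that paper, the nearest valid analyses, and the ideas we borrow.

Sridhar and Johansen~\cite{sj} split the error into a martingale $M_t$ and a remainder, and argue that each tends to zero. Their Lemma~6.5 states $\E\|M_t\|^2\le Ct^{-\beta}$. The second moment of a martingale is nondecreasing, so this would force $M_t\equiv0$. Their appendix proof of Theorem~8.4 bounds $\|M_t\|$ only by a constant. We keep their problem and use none of their lemmas.

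Bhandari et al.~\cite{brs} and Srikant and Ying~\cite{sy} handle Markovian data by comparing the current iterate with the iterate one mixing time earlier. Lemma~\ref{lem:lags} applies their comparison at every dyadic lag. Telescoping over several lags appears in the linear analysis of Mou et al.~\cite{mou}, and dyadic decompositions are familiar for stationary sequences~\cite{pu}.

Mitra~\cite{mitra} gives a short inductive analysis of unprojected linear TD under geometric mixing. Chandak~\cite{chandak} gives an elementary analysis of contractive stochastic approximation with martingale noise. These are the simplest proofs we know in neighboring settings. Neither treats polynomial mixing or H\"older updates.

Haque and Maguluri~\cite{hm} use the Poisson equation to obtain mean-square bounds with unbounded Markovian noise. Agrawal et al.~\cite{amz} use it to obtain tail bounds for finite chains. They also introduce a projection for the analysis only, as we do in the linear case. Fort et al.~\cite{fmsv} prove asymptotic convergence for updates that need not be continuous. Time-dependent Lyapunov functions are classical~\cite{ky}, and Chen et al.~\cite{cmz} start, as we do, from a worst-case bound on the iterates.

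\paragraph{Comparison Summary.} Table~\ref{tab} lists the settings and tools of the closest proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Mitra~\cite{mitra} & Chandak~\cite{chandak} & Agrawal et al.~\cite{amz} & \textbf{This paper}\\
\midrule
\textbf{Data} & Geometric mixing & Martingale noise & Finite chain & Polynomial mixing\\
\textbf{Update} & Linear & Contractive & Stable & Stable, H\"older\\
\textbf{Bound} & Mean square & Mean square, tail & Tail & Tail\\
\textbf{Main tool} & Induction & Noise averaging & Poisson equation & Dyadic lags\\
\bottomrule
\end{tabular}
\caption{Analyses of the unprojected last iterate.}\label{tab}
\end{table}

\paragraph{Known Obstructions.}
The mechanisms behind our counterexamples are not new. Nonlinear TD can diverge~\cite{tvr}, stochastic approximation fluctuates on the scale $\sqrt{\alpha_t}$~\cite{fabian}, and sums along slowly mixing chains have polynomial deviation probabilities~\cite{dgm}. We exhibit each of them under the hypotheses of~\cite{sj}.

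\section{Problem Setup}\label{sec:setup}

\subsection{TD(0) with General Function Approximation}

A fixed policy generates states $s_k$ and bounded rewards $R_k$. The transitions $x_k=(s_k,R_k,s_{k+1})$ form a Markov chain with kernel $P$, stationary law $\pi$, and natural filtration $(\mathcal F_k)$. The chain need not start from $\pi$. Given a model $f_\theta$ and a deterministic $\theta_1\in\R^d$, TD(0) computes
\begin{equation}\label{eq:td}
\theta_{k+1}=\theta_k-\alpha_kF(\theta_k,x_k),\qquad
F(\theta,(s,R,s'))=\bigl(f_\theta(s)-R-\lambda f_\theta(s')\bigr)\nabla_\theta f_\theta(s).
\end{equation}
Our main theorem holds for any measurable $F$ satisfying the assumptions below, so $\nabla_\theta$ may be a selection of generalized gradients. The mean update is $\bar F(\theta)=\int F(\theta,x)\,\pi(dx)$.

\subsection{Regularity of the Update}

\begin{assumption}[Bounded H\"older Updates]\label{ass:reg}
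For all $\theta,\theta',x$,
\[
\|F(\theta,x)\|\le G,\qquad \|F(\theta,x)-F(\theta',x)\|\le L\|\theta-\theta'\|^\gamma .
\]
\end{assumption}

These are Assumptions~8.2 and~8.3 of~\cite{sj}, except that they allow the H\"older bound to fail on a null set of parameters. Such a set could contain every iterate, so we omit the exception. It can be restored if the iterates almost surely avoid the set, since we use the bound only at iterates. Note that $F$ is also $\nu$-H\"older, with constant $\max(L,2G)$.

\section{Stability and Mixing Conditions}\label{sec:mixing}

\subsection{Polynomial Mixing}

Let $d_m(x)=\sup_A|P^m(x,A)-\pi(A)|\in[0,1]$.

\begin{assumption}[Polynomial Mixing]\label{ass:mix}
There are $B<\infty$ and $\beta>1$ such that $\E\,d_m(x_k)\le Bm^{-\beta}$ for all $k,m\ge1$.
\end{assumption}

This follows from the polynomial ergodicity $d_m(x)\le C(1+V(x))m^{-\beta}$ assumed in~\cite{sj}, together with the bound $\sup_k\E V(x_k)<\infty$ used in their Appendix~A.2. If the states satisfy the assumption, so do the transitions, because the lag changes only by one.

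\subsection{Stability of the Mean Update}

The next condition is absent from~\cite{sj}. Theorem~\ref{thm:counter}(a,d) shows that neither part can simply be dropped.

\begin{assumption}[Stability]\label{ass:stab}
There are $\theta^*\in\R^d$ and $\mu>0$ such that, for all $\theta$,
\[
\langle\bar F(\theta),\theta-\theta^*\rangle\ge\mu\,\|\theta-\theta^*\|\min(\|\theta-\theta^*\|,1).
\]
If $\eta=1$, we also require $a\mu>\nu$.
\end{assumption}

The minimum makes the condition compatible with bounded updates. In all proofs we translate so that $\theta^*=0$. We also fix $c\in(0,\mu)$, with $ac>\nu$ if $\eta=1$.

\section{Handling Data Dependencies}\label{sec:dep}

The iterate $\theta_k$ is correlated with $x_k$. Older iterates are less correlated with $x_k$ but farther from $\theta_k$. We avoid choosing between them by passing through all dyadic lags.

Fix $k\ge2$ and let $\mathcal D=\{1,2,4,\dots\}\cap[1,k/2]$. Put $p_1=1$, and $p_m=d_{m/2}(x_{k-m/2})$ for the other $m\in\mathcal D$. Under Assumption~\ref{ass:mix},
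\begin{equation}\label{eq:p}
0\le p_m\le1,\qquad \E p_m\lesssim m^{-\beta}.
\end{equation}

\begin{lemma}[Dyadic Lags]\label{lem:lags}
Suppose Assumption~\ref{ass:mix} holds. Let $(\theta_j)$ be any adapted sequence, and let $g$ be bounded and measurable with $\int g(\theta,x)\,\pi(dx)=0$ for all $\theta$. Let $\Omega_1\le\Omega_2\le\Omega_4\le\cdots$ be random variables with $|g(\theta_k,x)-g(\theta_{k-m},x)|\le\Omega_m$ for all $x$ and all $m\in\mathcal D$. Then
\[
|\E g(\theta_k,x_k)|\lesssim\E\sum_{m\in\mathcal D}p_m\Omega_m+\|g\|_\infty k^{-\beta}.
\]
\end{lemma}

\begin{proof}
Let $M=\max\mathcal D>k/4$. Put $\Delta_1=g(\theta_k,\cdot)-g(\theta_{k-1},\cdot)$, and $\Delta_m=g(\theta_{k-m/2},\cdot)-g(\theta_{k-m},\cdot)$ for $m\ge2$. Then
\[
g(\theta_k,x_k)=\sum_{m\in\mathcal D}\Delta_m(x_k)+g(\theta_{k-M},x_k).
\]
We have $|\Delta_1|\le\Omega_1$. For $m\ge2$, the function $\Delta_m$ is determined by $\mathcal F_{k-m/2}$, has $\pi$-mean zero, and is bounded by $2\Omega_m$. The Markov property gives
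\[
\bigl|\E[\Delta_m(x_k)\mid\mathcal F_{k-m/2}]\bigr|
=\Bigl|\int\Delta_m\,d\bigl(P^{m/2}(x_{k-m/2},\cdot)-\pi\bigr)\Bigr|\le4p_m\Omega_m .
\]
The inequality holds pathwise, so $\Omega_m$ need not be $\mathcal F_{k-m/2}$-measurable. In the same way, $|\E g(\theta_{k-M},x_k)|\le2\|g\|_\infty BM^{-\beta}$.
\end{proof}

\section{Error Decomposition}\label{sec:step}

We track a smoothed probability that the iterate lies outside a shrinking ball. Its change in one step splits into a negative drift and a centered term, and the drift absorbs most of the centered term.

\subsection{A Bounded Test Function}

Define
\[
\varphi(y)=\max\{(y-\tfrac12)(1-y),0\},\qquad
\Psi(z)=\int_0^{\|z\|}\varphi(y)^{\beta+1}\,dy .
\]
The function $\Psi$ is $C^2$, vanishes for $\|z\|\le1/2$, and equals its positive maximum for $\|z\|\ge1$. With $w=\varphi(\|z\|)\le1$, differentiation gives $\nabla\Psi(z)=w^{\beta+1}z/\|z\|$ and $\|\nabla^2\Psi(z)\|\lesssim w^\beta$. Since $\varphi$ is $1$-Lipschitz,
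\begin{equation}\label{eq:smooth}
\|\nabla\Psi(z')-\nabla\Psi(z)\|\lesssim\|z'-z\|\,\min(w+\|z'-z\|,1)^\beta .
\end{equation}

\subsection{The One-Step Bound}

\begin{lemma}[One-Step Bound]\label{lem:step}
Suppose Assumptions~\ref{ass:reg}, \ref{ass:mix} and~\ref{ass:stab} hold with $\theta^*=0$. Let $(\theta_j)$ be any adapted sequence with $\|\theta_{j+1}-\theta_j\|\le G\alpha_j$. For $k\ge2$ and $r>0$, set
\begin{gather*}
\rho=\min(r,1),\qquad h=\alpha_k\rho/r,\qquad \varepsilon=\alpha_k\rho^{-1/\nu},\\
z=\frac{\theta_k}{r},\qquad z^+=(1+ch)\,\frac{\theta_k-\alpha_kF(\theta_k,x_k)}{r}.
\end{gather*}
Then
\[
\E\bigl[(\Psi(z^+)-\Psi(z))\ind_{\{\|z\|<1\}}\bigr]\le Ch\varepsilon^\beta ,
\]
where $C$ depends only on $a$, $c$ and the constants in the three assumptions.
\end{lemma}

\begin{proof}
Let $w=\varphi(\|z\|)$, and define
\[
g(\theta,x)=\frac1\rho\bigl\langle\nabla\Psi(\theta/r),F(\theta,x)-\bar F(\theta)\bigr\rangle,\qquad
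\omega(\tau)=\tau\min(w+\tau,1)^\beta+\tau^\nu w^{\beta+1}.
\]

\paragraph{1) Taylor expansion.}
We have $z^+-z=chz-(1+ch)(h/\rho)F(\theta_k,x_k)$. Also $h\le a$, and $h/\rho\le\alpha_k/\rho\le\varepsilon\rho$ because $1/\nu\ge2$. On $\{\|z\|<1\}$ it follows that $\|z^+-z\|\lesssim h/\rho\le\varepsilon$ and $\|z^+-z\|^2\lesssim h\varepsilon$. By~\eqref{eq:smooth}, the Taylor remainder is $O(h\omega(\varepsilon))$. So is the contribution of the term $ch^2F/\rho$, which is $O(h\varepsilon w^{\beta+1})$.

If $w>0$, then $1/2<\|z\|<1$, and so $\min(\|\theta_k\|,1)\ge\rho\|z\|$. Assumption~\ref{ass:stab} therefore gives
\[
\bigl\langle\nabla\Psi(z),cz-\bar F(\theta_k)/\rho\bigr\rangle\le-(\mu-c)\|z\|w^{\beta+1}\le-\tfrac{\mu-c}{2}w^{\beta+1}.
\]
Combining these estimates,
\begin{equation}\label{eq:taylor}
(\Psi(z^+)-\Psi(z))\ind_{\{\|z\|<1\}}\le h\Bigl[-\tfrac{\mu-c}{2}w^{\beta+1}-g(\theta_k,x_k)+C\omega(\varepsilon)\Bigr].
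\end{equation}
This also holds when $\|z\|\ge1$, since then $w=g(\theta_k,x_k)=0$.

\paragraph{2) The centered term.}
For $m\in\mathcal D$ put $\tau=m\varepsilon$. Then $\|\theta_k-\theta_{k-m}\|\le2Gm\alpha_k=2G\tau\rho^{1/\nu}$. Between these two iterates, $\theta/r$ changes by $O(\tau\rho)$ and $F-\bar F$ changes by $O(\tau^\nu\rho)$. By~\eqref{eq:smooth} and the bounds $\|F-\bar F\|\le2G$ and $\|\nabla\Psi(z)\|\le w^{\beta+1}$,
\[
|g(\theta_k,x)-g(\theta_{k-m},x)|\lesssim\omega(m\varepsilon)\qquad\text{for all }x.
\]
Moreover, $\|g\|_\infty k^{-\beta}\lesssim\alpha_k^\beta/\rho\le\varepsilon^\beta$. By Lemma~\ref{lem:lags} and $p_1=1$, the bracket in~\eqref{eq:taylor} has expectation at most
\begin{equation}\label{eq:sum}
\E\Bigl[-\tfrac{\mu-c}{2}w^{\beta+1}+C\sum_{m\in\mathcal D}p_m\,\omega(m\varepsilon)\Bigr]+C\varepsilon^\beta .
\end{equation}

\paragraph{3) Short lags.}
Let $\zeta\in(0,1)$. If $\tau=m\varepsilon\le\zeta w$, then $\omega(\tau)\le(2^\beta+1)(\tau/w)^\nu w^{\beta+1}$. Since $p_m\le1$ and $\tau$ runs through a geometric progression, these lags contribute $O(\zeta^\nu w^{\beta+1})$. Fix the constant $\zeta$ so small that the negative term in~\eqref{eq:sum} absorbs them.

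\paragraph{4) Long lags.}
If $\tau>\zeta w$, then $\omega(\tau)\lesssim\min(\tau^{\beta+1},\tau)$. By~\eqref{eq:p}, the expected contribution of these lags is at most a constant times
\[
\sum_{m\in\mathcal D}m^{-\beta}\min\{(m\varepsilon)^{\beta+1},m\varepsilon\}
=\varepsilon^\beta\sum_{m\in\mathcal D}\min\{m\varepsilon,(m\varepsilon)^{1-\beta}\}\lesssim\varepsilon^\beta .
\]
The last sum is bounded by two convergent geometric series, because $\beta>1$.
\end{proof}

\section{TD(0): High-Probability Bounds for Nonlinear Models}\label{sec:nonlinear}

We now sum the one-step bound along a sequence of balls. The first is large enough to contain the iterate surely, and the last has the target radius.

\begin{theorem}[Corrected Error Bound: Nonlinear Case]\label{thm:main}
Suppose Assumptions~\ref{ass:reg}, \ref{ass:mix} and~\ref{ass:stab} hold. There are $C,\kappa>0$, with $\kappa=1$ if $\eta<1$, such that the iterates~\eqref{eq:td} satisfy
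\begin{equation}\label{eq:tail}
\Prob(\|\theta_t-\theta^*\|\ge u)\le C\Bigl(\frac{\alpha_t}{u^{1/\nu}}\Bigr)^{\beta}+C\alpha_t^{\kappa\beta}\log(2t)
\end{equation}
for all $t\ge1$ and $u\in(0,1]$. Consequently, for each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
\|\theta_t-\theta^*\|\le C_\delta\bigl(t^{-\eta/2}+\alpha_t^\gamma\bigr),
\end{equation}
where $C_\delta$ is independent of $t$ and at most polynomial in $1/\delta$.
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume in~\eqref{eq:tail} that $t$ is large and $u\ge\alpha_t^\nu$.

\paragraph{1) The radii.}
Define deterministic radii backward from $r_t=u$ by
\[
r_{k+1}=\frac{r_k}{1+ch_k},\qquad h_k=\frac{\alpha_k}{\max(r_k,1)} .
\]
This determines $r_k$, because $r_k\mapsto r_{k+1}$ is an increasing bijection of $(0,\infty)$. Put $\varepsilon_k=\alpha_k\min(r_k,1)^{-1/\nu}$. In Lemma~\ref{lem:step} with $r=r_k$, we have $z^+=\theta_{k+1}/r_{k+1}$. Since $\Psi(z)$ is maximal when $\|z\|\ge1$,
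\begin{equation}\label{eq:rec}
\E\Psi(\theta_{k+1}/r_{k+1})\le\E\Psi(\theta_k/r_k)+Ch_k\varepsilon_k^\beta .
\end{equation}

\paragraph{2) The starting time.}
Let $n=\lceil bt\rceil$ if $\eta<1$, and $n=\lceil t^b\rceil$ if $\eta=1$. For any constant $K$, a small enough $b>0$ ensures that, for all large $t$,
\begin{equation}\label{eq:start}
c\sum_{k=n}^{t-1}\alpha_k+\nu\log\alpha_t\ge K\Bigl(1+\sum_{k<n}\alpha_k\Bigr).
\end{equation}
Indeed, the ratio of the left side to $1+\sum_{k<n}\alpha_k$ tends to $c(b^{\eta-1}-1)$ if $\eta<1$, and to $(ac(1-b)-\nu)/(ab)$ if $\eta=1$. Both limits tend to infinity as $b\to0$.

From $k$ to $k+1$, the quantity $r_k+\log r_k$ falls by at least $c\alpha_k-c^2\alpha_k^2$. This comes from the logarithm if $r_k\le1$, and from the linear term otherwise. Since $\sum\alpha_k^2<\infty$,
\[
2r_n\ge r_n+\log r_n\ge c\sum_{k=n}^{t-1}\alpha_k+\nu\log\alpha_t-C .
\]
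On the other hand, $\|\theta_n\|\le\|\theta_1\|+G\sum_{k<n}\alpha_k$. Taking $K$ large in~\eqref{eq:start} gives $r_n\ge2\|\theta_n\|$, so $\Psi(\theta_n/r_n)=0$ surely. Summing~\eqref{eq:rec} yields
\[
\Prob(\|\theta_t\|\ge u)\lesssim\E\Psi(\theta_t/u)\lesssim\sum_{k=n}^{t-1}h_k\varepsilon_k^\beta .
\]

\paragraph{3) The sum.}
The indices with $r_k\le1$ form a final interval. On it $h_k=\alpha_k$, and for large $t$,
\[
\varepsilon_{k+1}/\varepsilon_k=(1+c\alpha_k)^{1/\nu}(1+1/k)^{-\eta}\ge1+c'\alpha_k
\]
with a constant $c'>0$. Here we use $ac>\nu$ if $\eta=1$. Thus $h_k\varepsilon_k^\beta\lesssim\varepsilon_{k+1}^\beta-\varepsilon_k^\beta$, and these terms sum to $O(\varepsilon_t^\beta)$. This is the first term of~\eqref{eq:tail}.

For the other indices, $\varepsilon_k\le\alpha_n$ and $h_k\lesssim\log(r_k/r_{k+1})$. Since $r_k-r_{k+1}\le c\alpha_k$, we have $r_n\lesssim t$. These terms therefore sum to $O(\alpha_n^\beta\log(r_n/u))=O(\alpha_n^\beta\log t)$. This proves~\eqref{eq:tail}, with $\kappa=b$ if $\eta=1$.

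\paragraph{4) The confidence level.}
Take $u=(2C/\delta)^{\nu/\beta}\alpha_t^\nu$. There is a $t_\delta$, polynomial in $1/\delta$, such that for $t\ge t_\delta$ we have $u\le1$ and the right side of~\eqref{eq:tail} is at most $\delta$. For $t<t_\delta$, surely $\|\theta_t\|/\alpha_t^\nu\le(\|\theta_1\|+Gat_\delta)/\alpha_{t_\delta}^\nu$, which is also polynomial in $1/\delta$. Finally, $\alpha_t^\nu\lesssim t^{-\eta/2}+\alpha_t^\gamma$.
\end{proof}

For $\eta=1$ and $\gamma\ge1/2$, accuracy $u$ at fixed confidence takes $O(u^{-2})$ samples. So the sample complexity announced in~\cite{sj} does hold in this case, under Assumption~\ref{ass:stab}.

\section{TD(0): High-Probability Bounds for Linear Models}

For $f_\theta(s)=\phi(s)^\top\theta$, stability is automatic but the updates are unbounded. The same one-step bound still applies.

\begin{theorem}[Corrected Error Bound: Linear Case]\label{thm:linear}
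Suppose Assumption~\ref{ass:mix} holds, $\phi$ is bounded, and $\E_\pi[\phi(s)\phi(s)^\top]\succeq\sigma_0I$ with $\sigma_0>0$. If $\eta=1$, suppose also that $a(1-\lambda)\sigma_0>1/2$. Then $\bar F$ has a unique zero $\theta^*$, and there are $C,\kappa>0$ such that
\[
\Prob(\|\theta_t-\theta^*\|\ge u)\le C(\alpha_t/u^2)^\beta+Ct^{-\kappa}\qquad(t\ge1,\ 0<u\le1).
\]
\end{theorem}

The proof, in Appendix~\ref{app:linear}, applies Lemma~\ref{lem:step} to a radial projection of the trajectory. The algorithm itself is not projected.

\section{TD(0): Counterexamples to the Original Bound}

\begin{theorem}[Counterexamples]\label{thm:counter}
Fix $\beta>1$, $a>0$ and $\eta\in(1/2,1]$. Each of the following occurs for an instance of TD(0) with $d=1$, bounded rewards and $\bar F(0)=0$. Each instance is polynomially ergodic with exponent $\beta$, satisfies Assumption~\ref{ass:mix}, and satisfies Assumption~\ref{ass:reg} for every $\gamma\in(0,1]$.
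\begin{enumerate}
\item[(a)] Every iterate is at distance at least $1$ from every zero of $\bar F$.
\item[(b)] The states are i.i.d., and for some $c_0>0$ we have $\Prob(|\theta_t|\ge c_0t^{-\eta/2})\ge1/16$ for infinitely many $t$.
\item[(c)] For some $u,c_0>0$ we have $\Prob(|\theta_t|\ge u)\ge c_0\alpha_t^\beta$ for infinitely many $t$.
\item[(d)] If $\eta=1$ and $a<1$, then $|\theta_t|\gtrsim t^{-a}$ surely.
\end{enumerate}
In (b)--(d), the displayed inequality of Assumption~\ref{ass:stab} holds with $\theta^*=0$ and $\mu=1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. Part (a) refutes~\eqref{eq:claim} for every choice of exponents. Part (b) refutes it for stable problems whenever $\gamma>1/2$ and $\delta<1/16$, whatever the constants, because the right side of~\eqref{eq:claim} is then $o(t^{-\eta/2})$.

Part (c) excludes logarithmic constants at any polynomial rate. Suppose that $\Prob(|\theta_t|\le C_\delta t^{-q})\ge1-\delta$ for all $t$ and $\delta$, where $q>0$. Taking $\delta=c_0\alpha_t^\beta/2$ forces
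\[
C_\delta\ge ut^q\asymp\delta^{-q/(\eta\beta)}
\]
along a sequence $\delta\to0$. Part (c) also shows that, for $\eta<1$ and a fixed small $u$, the bound~\eqref{eq:tail} is sharp up to its logarithm.

\section{Conclusion and Discussion}

The bound~\eqref{eq:claim} fails, but stable TD(0) does converge under polynomial mixing. For $\gamma\ge1/2$ it attains the i.i.d.\ rate $t^{-\eta/2}$ for every $\beta>1$. The mixing exponent determines the probability of a large error and has no effect on this rate.

We leave three questions open:
\begin{enumerate}
\item Can the logarithm in~\eqref{eq:tail} be removed?
\item Is the term $\alpha_t^\gamma$ necessary for TD(0) when $\gamma<1/2$?
\item Which practical nonlinear models satisfy Assumption~\ref{ass:stab}, at least locally?
\end{enumerate}

\appendix
\section{Appendix: Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:linear}: Linear Models}\label{app:linear}

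\begin{proof}
The update is affine in $\theta$, with matrix $A(x)=\phi(s)(\phi(s)-\lambda\phi(s'))^\top$.

\paragraph{1) Stability.}
Under $\pi$, the states $s$ and $s'$ have the same law. As in~\cite{tvr}, Cauchy--Schwarz gives
\[
v^\top\E_\pi[A(x)]v\ge(1-\lambda)\E_\pi(\phi(s)^\top v)^2\ge\mu\|v\|^2,\qquad\mu=(1-\lambda)\sigma_0 .
\]
Hence $\theta^*$ exists and is unique. After translating it to $0$, we have $F(\theta,x)=A(x)\theta+F(0,x)$, with $\|A(x)\|$ and $\|F(0,x)\|$ bounded by a constant $K_0$.

\paragraph{2) Reduction to Lemma~\ref{lem:step}.}
Fix $k\ge2$ and $r>0$. Let $D=\max(r,1)$ and $\Pi y=y/\max(\|y\|,1)$, and define
\[
\tilde\theta_j=\Pi(\theta_j/D),\qquad\tilde F(y,x)=A(x)\Pi y+F(0,x)/D .
\]
The map $\tilde F$ is bounded by $2K_0$, is $K_0$-Lipschitz, and satisfies Assumption~\ref{ass:stab} with the same $\mu$. The inequality $\|\Pi y'-\Pi y\|\le2\|y'-y\|/\max(\|y\|,1)$ gives $\|\tilde\theta_{j+1}-\tilde\theta_j\|\le4K_0\alpha_j$. None of these constants depends on $r$.

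Apply Lemma~\ref{lem:step} to $\tilde F$ and $(\tilde\theta_j)$, with $G=4K_0$ and radius $r/D\le1$. Then $h=\alpha_k$, and the event $\{\|z\|<1\}$ equals $\{\|\theta_k\|<r\}$. On it, $z=\theta_k/r$ and $z^+=(1+c\alpha_k)\theta_{k+1}/r$. Hence~\eqref{eq:rec} holds with
\[
h_k=\alpha_k,\qquad r_k=u\prod_{j=k}^{t-1}(1+c\alpha_j),\qquad\varepsilon_k=\alpha_k\min(r_k,1)^{-2}.
\]

\paragraph{3) Summation.}
We may again assume that $t$ is large and $u\ge\sqrt{\alpha_t}$. We have
\[
\log(1+\|\theta_n\|)\le\log(1+\|\theta_1\|)+K_0\sum_{k<n}\alpha_k,\qquad
\log r_n\ge c\sum_{k=n}^{t-1}\alpha_k+\tfrac12\log\alpha_t-C .
\]
So~\eqref{eq:start} with $K$ large gives $r_n\ge2\|\theta_n\|$. Now sum~\eqref{eq:rec} from $n$ to $t-1$. The terms with $r_k\le1$ total $O((\alpha_t/u^2)^\beta)$, by Step~3 in the proof of Theorem~\ref{thm:main}. The others total at most $C\sum_{k\ge n}\alpha_k^{1+\beta}\lesssim n^{1-\eta(1+\beta)}$. This is bounded by a negative power of $t$, because $\eta(1+\beta)>1$.
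\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}: Counterexamples}\label{app:counter}

\begin{proof}
All instances use a state-independent model $f_\theta(s)=f(\theta)$, discount $\lambda=0$, and a reward $R(s)\in[-1,1]$ of stationary mean zero. We may then take $x_k=s_k$, and
\[
F(\theta,s)=(f(\theta)-R(s))f'(\theta),\qquad\bar F=ff' .
\]
Any other discount gives the same recursion after rescaling $R$ and $a$.

\paragraph{1) Part (a).}
Take one state, $R=0$, $f(\theta)=\theta e^{-\theta^2/2}$ and $\theta_1=2$. Then $F(\theta)=\theta(1-\theta^2)e^{-\theta^2}$ is bounded and Lipschitz, hence H\"older of every order $\gamma\le1$. Its zeros are $0$ and $\pm1$. It is negative on $(1,\infty)$, so $\theta_t\ge2$ for all $t$.

\paragraph{2) A stable model, and part (d).}
From now on, let $\theta_1=1$ and $f(\theta)=\theta(1+\theta^2)^{-1/4}$. Then
\[
f'(\theta)=\frac{1+\theta^2/2}{(1+\theta^2)^{5/4}},\qquad
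\bar F(\theta)=\frac{\theta(1+\theta^2/2)}{(1+\theta^2)^{3/2}} .
\]
Both functions are bounded and have bounded derivatives. So $F$ is bounded and $L$-Lipschitz for some $L$. Moreover,
\[
\theta\bar F(\theta)\ge\frac{\theta^2}{2\sqrt{1+\theta^2}}\ge\tfrac13|\theta|\min(|\theta|,1).
\]
For (d), take one state and $R=0$. Since $\bar F(\theta)\le\theta$ for $\theta\ge0$, we get $\theta_t\ge\prod_{k<t}(1-a/k)\asymp t^{-a}$.

For (b) and (c), let $t$ be large, and put $N=\lfloor1/(32L\alpha_t)\rfloor$ and $t'=t+N$. Since $N\lesssim t$,
\begin{equation}\label{eq:window}
\alpha_{t'}\asymp\alpha_t\asymp1/N,\qquad 1\lesssim\sum_{k=t}^{t'-1}\alpha_k\le\frac1{32L}.
\end{equation}

\paragraph{3) Part (b).}
Let the states be independent uniform signs, so that $d_m=0$, and let $R(s)=s$. Put $W_j=\sum_{k=t}^{j-1}\alpha_ks_k$ and $\sigma^2=\E W_{t'}^2\asymp\alpha_t$. Let $W^*$ and $\Theta$ be the maxima of $|W_j|$ and $|\theta_j|$ over $t\le j\le t'$.

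Since $F(0,s)=-s$, the Lipschitz bound and~\eqref{eq:window} give $|\theta_j-\theta_t-W_j|\le\Theta/32$ for these $j$. Hence $\Theta\le2(|\theta_t|+W^*)$, and
\[
|W_{t'}|\le|\theta_{t'}|+2|\theta_t|+W^*/16 .
\]
As $\E W_{t'}^4\le3\sigma^4$, the Paley--Zygmund inequality gives $\Prob(|W_{t'}|\ge\sigma/2)\ge3/16$. Kolmogorov's maximal inequality gives $\Prob(W^*>4\sigma)\le1/16$. So $|\theta_{t'}|+2|\theta_t|\ge\sigma/4$ with probability at least $1/8$. It follows that $\Prob(|\theta_j|\ge\sigma/12)\ge1/16$ for $j=t$ or $j=t'$, which proves (b).

This argument applies unchanged to $f(\theta)=\theta$. It therefore also refutes the linear statement, Theorem~7.2 of~\cite{sj}.

\paragraph{4) The chain for part (c).}
Let $\xi_k$ be i.i.d.\ nonnegative integers with $\Prob(\xi\ge j)=(j+1)^{-\beta-1}$, and set
\[
s_1=0,\qquad s_{k+1}=\max(s_k-1,\xi_{k+1}).
\]
The law $\pi$ of $\sup_{j\ge0}(\xi_j-j)$ is stationary and stochastically dominates every $s_k$. A union bound gives $\pi(s>m)\le(m+1)^{-\beta}/\beta$ for $m\ge0$. In particular, $p:=\pi(\{0\})>0$.

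Two copies driven by the same $\xi$'s agree after $m$ steps if both start in $[0,m]$. Thus
\[
d_m(s)\le\ind_{\{s>m\}}+m^{-\beta}\le(1+s^\beta)m^{-\beta},\qquad\E d_m(s_k)\le2m^{-\beta}.
\]
This gives Assumption~\ref{ass:mix} and polynomial ergodicity with $V(s)=1+s^\beta$. The drift condition of~\cite{sj} holds as well, since $PV(s)\le V(s)-s^{\beta-1}+\E\xi^\beta$ and $\E\xi^\beta<\infty$. So does their covariance condition for functions bounded by $1$, since the covariance at lag $m$ is at most $4\E d_m(s_k)$.

For $t\ge2$ we have $s_t=\max_{0\le j\le t-2}(\xi_{t-j}-j)$. Independence and $N\lesssim t$ give
\[
\Prob(s_t\ge N)\ge1-\exp\bigl(-\min(t-1,N)\,(2N)^{-\beta-1}\bigr)\gtrsim N^{-\beta}\asymp\alpha_t^\beta .
\]

\paragraph{5) One long excursion.}
Let $R(s)=\ind_{\{s>0\}}-(1-p)$. On $\{s_t\ge N\}$, the reward equals $p$ at times $t,\dots,t'-1$. The updates at those times are
\[
\theta\mapsto\theta+\alpha_k(p-f(\theta))f'(\theta),
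\]
and these maps are nondecreasing because $\alpha_kL\le1$.

Choose $u>0$ so small that $(p-f)f'\ge p/2$ on $[-u,u]$ and $\frac p2\sum_{k=t}^{t'-1}\alpha_k\ge2u$. By~\eqref{eq:window}, one $u$ works for all large $t$. During the excursion, an iterate in $[-u,u]$ rises by at least $p\alpha_k/2$. By monotonicity, an iterate that has reached $[u,\infty)$ stays there. So on $\{s_t\ge N\}$, either $|\theta_t|\ge u$ or $\theta_{t'}\ge u$. Therefore
\[
\Prob(|\theta_t|\ge u)+\Prob(|\theta_{t'}|\ge u)\gtrsim\alpha_t^\beta
\]
for all large $t$, which proves (c).
\end{proof}

\end{document}
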